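\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The price of chaining: size--loss tradeoffs for the union bound in
semidefinite probability logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a conclusion follows from uncertain premises by chaining Horn rules, it
fails with probability at most the sum of their failure probabilities. We ask
whether a tractable probability logic can derive this union bound, even
approximately. We consider every logic given by a semidefinite relaxation that
may depend arbitrarily on the rules and the query, but not on the numerical
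probabilities, which enter as linear constraints. This includes the
sum-of-squares probability logic with any auxiliary variables. For an absolute
constant $c>0$, we give Horn programs of size $n$ on which every such logic of
size at most $2^{n^c}$ allows the query to have probability zero, although it
follows from premises that each have probability at least $1-2^{-n^c}$. We also
determine the worst-case cost of $h$ levels of chaining, for $h$ between an
absolute constant and $n^c$. Deriving the union bound exactly takes size
$n^{\Theta(h)}$, and the least product of the size and the factor lost in the
bound is $n^{\Theta(\sqrt h)}$. Linear programs attain both bounds. The results
use no complexity assumptions.
\end{abstract}

\section{Introduction}
Knowledge that comes from data is almost never certain. What makes it usable is
that errors accumulate slowly under deduction: if a proof uses a hundred
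premises, each of which fails once in a million cases, then its conclusion
fails at most once in ten thousand. It does not matter how long the proof is,
or how often a premise is reused. This union bound underlies the probabilistic
logic of Adams (1966), and it is why learned rules can be chained in the robust
logic of Valiant (2000).

Probability logics in the tradition of Nilsson (1986) and Halpern and Pucella
(2007) derive bounds by optimizing over the distributions consistent with what
is known. They are made tractable by replacing the set of distributions with a
convex relaxation. Juba (2018) proposed the bounded-degree sum-of-squares
relaxations for this purpose. He observed that they capture many analytic
inequalities, and proved that they simulate fragments of resolution that
include Horn chaining. That simulation concerns premises that hold with
certainty. A logic for learned knowledge should also chain premises that hold
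with high probability, and if sum-of-squares cannot do so, one would hope that
some other relaxation can.

In this work we show that this hope fails for all semidefinite relaxations that
are fixed before the numerical probabilities are given. First, {\em on some
Horn programs of size $n$, every such relaxation either has size
$2^{n^{\Omega(1)}}$ or loses a factor of $2^{n^{\Omega(1)}}$ in the union
bound}. Second, {\em we find the worst-case tradeoff between size and loss, up
to constants in the exponents, in the range where the size is at least the
loss}. For programs with $h$ levels of chaining, where $h$ is at most a small
power of $n$, size $n^{\Theta(d)}$ buys loss $n^{\Theta(h/d)}$ for $d$ between
$\sqrt h$ and a small constant times $h$. A linear program achieves this, so in
this range semidefinite constraints can improve only the constants.

\subsection{Relationship to Other Work}
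Systems of local inference rules for probabilities have long been known to be
incomplete (e.g., Lukasiewicz 1998). Semidefinite relaxations are not local in
that sense, and they continue to be proposed for bounding the probabilities of
derived facts (Solko-Breslin et al.\ 2026). We ask much less of a logic than
completeness, and we place no restriction on its auxiliary variables.

The closest work is that of G\"o\"os et al.\ (2022). They show that the
Sherali--Adams linear programs need exponentially large coefficients to
simulate resolution in low degree, and they ask whether sum-of-squares does
too. We take from them the ``sink-of-dag'' principle, the idea of hiding a
distinguished path among decoys, and the plan of gaining a factor in each of
many stages. Their argument is about nonnegative combinations of conjunctions.
We need a different argument to handle squares, and we need each stage to gain
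a polynomial factor in depth linear in the degree. Our aim is also different:
we bound the size of every semidefinite relaxation, rather than the
coefficients in one hierarchy.

The passage from sum-of-squares degree to the size of general semidefinite
programs is due to Lee, Raghavendra, and Steurer (2015). For linear programs,
see Kothari, Meka, and Raghavendra (2017). We need a version with exponentially
small error. Much stronger semidefinite lower bounds have appeared recently,
for matchings (OpenAI 2026), constraint satisfaction (Kothari and Lin 2026),
and other formulations (arXiv:2612.35578). Our Lemma~\ref{lem:gram} belongs to
this line of work. We prove it in full, but claim no priority for a statement
of its kind.

Finally, small monotone {\em formulas} give small linear programs that enforce
all of the associated covering inequalities (Hrube\v{s} 2012; G\"o\"os, Jain,
and Watson 2018; Fiorini, Huynh, and Weltge 2021). Our upper bound applies that
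construction a few levels at a time. Our lower bound shows that it has no
analogue for monotone {\em circuits}, even with semidefinite constraints.

\section{Semidefinite Probability Logics}
We first fix the inference problem and the class of logics.

\subsection{Chaining From Uncertain Premises}
A {\em Horn program} consists of atoms, some of which are {\em premises}, and
an acyclic set of rules $a\leftarrow b_1\wedge\cdots\wedge b_t$, with $t\geq0$,
whose heads are not premises. One atom $g$ that is not a premise is the
{\em query}. The {\em size} of the program is the number of atoms plus the
number of their occurrences in rules. Premises have level $0$. The level of any
other atom is one more than the largest level in the bodies of its rules, or
$1$ if these contain no atoms. The {\em height} is the largest level. A set $S$
of premises {\em proves} $g$ if forward chaining from $S$ derives $g$.

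A {\em world} is a $0$-$1$ assignment to the atoms that satisfies all of the
rules. (An uncertain rule is modeled by adding a premise to its body.) If $x_a$
is the probability of $a$ under a distribution over worlds and $S$ proves $g$,
then $1-x_g\leq\sum_{f\in S}(1-x_f)$.

\subsection{Size and Loss}
\begin{definition}
A {\em semidefinite logic of size $r$} for a Horn program is a set
\[
K=\{\pi(X): X\succeq0,\ X\in\mathcal A\}\subseteq\bbR^{\mathrm{atoms}}
\]
that contains every world. Here $\mathcal A$ is an affine space of real
symmetric $r\times r$ matrices and $\pi$ is an affine map. The logic is
{\em linear} if the matrices in $\mathcal A$ are diagonal. Its {\em loss} is
the least $\Lambda\in[1,\infty]$ such that
\[
1-x_g\leq\Lambda\sum_{f\in S}(1-x_f)
\]
for every $x\in K$ and every $S$ that proves $g$.
\end{definition}

Given bounds $x_f\geq1-\epsilon_f$, the logic infers whatever holds at all
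points of $K$ that meet them. This is sound, since $K$ is convex and so
contains the probability vector of every distribution over worlds. A logic of
loss $\Lambda$ infers $\Pr[g]\geq1-\Lambda\sum_{f\in S}\epsilon_f$. The
degree-$d$ sum-of-squares relaxation of a program of size $n$ is a semidefinite
logic of size $n^{O(d)}$. In general we do not require $K$ to be efficiently
constructible, nor its coefficients to be bounded.

\section{The Strength of Semidefinite Logics for Chaining}
Applying the union bound separately to each rule charges a premise once for
every time it is used. We can do better by treating $d$ levels at once, using
the disjunctive programming of Balas (1979) as in Fiorini, Huynh, and Weltge
(2021).

\begin{theorem}\label{thm:upper}
For every integer $d\geq1$, every Horn program of size $n$ and height $h$ has a
linear logic of size $O(n^{d+2})$ and loss at most $n^{\lceil h/d\rceil-1}$.
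\end{theorem}
\begin{proof}
For a monotone formula $\varphi$ over the atoms, we define a cone $C(\varphi)$
of nonnegative pairs $(\lambda,\xi)\in\bbR\times\bbR^{\mathrm{atoms}}$. For an
atom $b$, it is given by $\lambda\leq\xi_b$. For an OR, it is the intersection
of the cones of the inputs. For an AND, it is the Minkowski sum of the cones of
the inputs and the cone $\{(0,\xi):\xi\geq0\}$. Every $C(\varphi)$ contains
this last cone. Two more facts follow by induction on $\varphi$.

First, if $\varphi$ is false under a $0$-$1$ assignment $x$, then
$(1,\mathbf 1-x)\in C(\varphi)$. At an AND, we give the whole vector to one
false input. Second, if setting the atoms of $T$ to true satisfies $\varphi$,
then $\lambda\leq\sum_{b\in T}\xi_b$ on $C(\varphi)$. At an OR we use a
satisfied input, and at an AND we add the inequalities for the summands.

For an atom $a$ that is not a premise, form $\varphi_a$ by $d$ rounds of
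replacing each such atom by the OR of the bodies of its rules, starting from
$a$. Let $K$ consist of the $x\in[0,1]^{\mathrm{atoms}}$ with
$(1-x_a,\mathbf 1-x)\in C(\varphi_a)$ for all such $a$. Each of the at most $n$
formulas has $O(n^d)$ nodes, and each node needs $O(n)$ nonnegative variables.
A world that falsifies $a$ falsifies $\varphi_a$, so $K$ contains every world.

Now let $S$ prove $g$, let $x\in K$, and put $\epsilon=\sum_{f\in S}(1-x_f)$.
If $a$ is derivable from $S$, then $\varphi_a$ is satisfied by its derivable
leaves. Apart from members of $S$, these are at most $n-1$ atoms that are not
premises and lie at least $d$ levels below $a$. By the second fact and
induction on $i\geq 1$, every derivable $a$ of level at most $id$ has
$1-x_a\leq n^{i-1}\epsilon$.
\end{proof}

Our main theorem is a matching lower bound. We may take $c=1/1000$.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all integers $14\leq s\leq d\leq n^c$, there
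is an explicit Horn program of size at most $n$ and height at most $9sd$ with
the following property. For every semidefinite logic $K$ of size at most
$n^{cd}$, there are a set $S$ that proves $g$ and a point $x\in K$ such that
\[
x_g=0,\qquad x_f\leq 1\text{ for all }f\in S,\qquad
\sum_{f\in S}(1-x_f)\leq n^{-cs}.
\]
In particular, $K$ has loss at least $n^{cs}$.
\end{theorem}

The next two sections give the proof. We first note its consequences.

\begin{corollary}\label{cor:main}
Let $n$ be sufficiently large.
\begin{enumerate}
\item For some Horn program of size at most $n$, every semidefinite logic of
size at most $2^{n^c}$ allows $\Pr[g]=0$ together with
$\Pr[f]\geq1-2^{-n^c}$ for all $f$ in some set that proves $g$.
\item Let $1764\leq h\leq n^c$. In the worst case over Horn programs of size at
most $n$ and height at most $h$, the least size of a semidefinite logic with
loss $1$ is $n^{\Theta(h)}$, and the least product of size and loss is
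$n^{\Theta(\sqrt h)}$. Linear logics attain both bounds.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, take $s=d=\lfloor n^c\rfloor$ in Theorem~\ref{thm:lower}.
For the lower bounds in the second part, take $s=14$ and
$d=\lfloor h/126\rfloor$, and then $s=d=\lfloor\sqrt h/3\rfloor$. For the upper
bounds, take $d=h$ and $d=\lceil\sqrt h\rceil$ in Theorem~\ref{thm:upper}.
\end{proof}

A Horn program is a monotone circuit for the function that tells whether $S$
proves $g$, and our proof uses only worlds in which $g$ is false. So it also
gives a function with monotone circuits of size $O(n)$ for which any
semidefinite relaxation of the zeros that satisfies $\sum_{f\in S}(1-x_f)\geq1$
for every minterm $S$ has size greater than $2^{n^c}$.

\paragraph{Weaknesses.} Theorem~\ref{thm:lower} is about relaxations that are
fixed before the probabilities are seen. It is not a lower bound for arbitrary
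algorithms. Indeed, a reasoner that is told which premises are reliable can
chain from them and add up their errors. Also, our two bounds match only when
the size is at least the loss. For logics of polynomial size, they place the
worst-case loss between $n^{\Omega(\sqrt h)}$ and $n^{O(h)}$.

\section{A Pseudo-Expectation in Which Errors Vanish}
If a derived atom is false, then so is some atom it was derived from, and we
can trace the error back to a false premise. We will construct a
pseudo-expectation under which this trace almost always disappears.

Fix integers $d\geq2$ and $s\geq1$, and put $J=64d^2$. Fix an integer
$B\geq J$, and put $N=BJ$ and $H=s(4d+2)$. We arrange nodes in layers
$0,\ldots,H$. Layer $0$ contains only the {\em root}, and every other layer
contains $N$ nodes. Each node $v$ before layer $H$ has a variable $z_v$ with
$N+1$ possible values: $0$, or a pointer to a node of the next layer. For $v$
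in layer $H$ we put $z_v=0$. The number of {\em violations} is
\[
V(z)=\mathbf 1[z_{\mathrm{root}}=0]+
\sum_{(v,u)}\mathbf 1[z_v=u]\,\mathbf 1[z_u=0],
\]
where $u$ ranges over the layer after $v$. Following pointers from the root
shows that $V(z)\geq1$ for every $z$.

A {\em monomial} of degree $t$ is a product of indicators $\mathbf 1[z_v=u]$,
with $u\neq0$, over $t$ distinct nodes $v$. Since
$\mathbf 1[z_v=0]=1-\sum_u\mathbf 1[z_v=u]$, the monomials are a basis for the
functions of $z$.

\begin{theorem}\label{thm:pseudo}
There is a linear functional $\pE$ on the polynomials of degree at most $2d$
such that $\pE[1]=1$, $\pE[q^2]\geq0$ for every $q$ of degree at most $d$, and
$\pE[V]\leq N(J^2/B)^s$.
\end{theorem}

We will build $\pE$ from true distributions whose moments are polynomials in
some counts. As in the knapsack lower bound of Grigoriev (2001), we then
evaluate these polynomials at impossible counts.

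\subsection{Random Paths That Merge}
We call layer $\ell(4d+2)$ the $\ell$th {\em junction}. The layers strictly
between junctions $\ell-1$ and $\ell$ are the {\em wide} layers of {\em stage}
$\ell$. The middle one, $\kappa_\ell=(\ell-1)(4d+2)+2d+1$, is the $\ell$th
{\em cut}. {\em Link} $i$ joins layer $i-1$ to layer $i$.

For $j\in[J]^s$, put $t_i=j_\ell$ if layer $i$ is junction $\ell\geq1$, and
$t_i=Bj_\ell$ if it is a wide layer of stage $\ell$. Let $U_0$ contain the
root, and for $i\geq1$ let $U_i$ be an independent uniform $t_i$-subset of
layer $i$. Given these sets, independently choose maps
$\phi_i:U_{i-1}\to U_i$. If layer $i$ is wide, $\phi_i$ is a uniform injection.
If it is a junction, $\phi_i$ is a uniform exactly $B$-to-one map. Set
$z_v=\phi_i(v)$ for $v\in U_{i-1}$, and set all other variables to $0$. Thus
each stage adds decoy paths, carries them along, and merges them in groups of
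$B$. The only violations are the pointers into layer $H$, so $V(z)=Bj_s$.

A {\em pattern} $P$ is a set of nodes together with some edges between its
nodes in consecutive layers. It {\em occurs} if its nodes lie in the sets $U_i$
and its edges agree with the maps $\phi_i$. We only use patterns with at most
$2d$ edges and $4d$ nodes. A monomial is the indicator of the pattern formed by
its pointers and their endpoints. A pattern is {\em inconsistent} if two edges
leave one node, or two edges enter one node of a wide layer. Such patterns
never occur.

Let a consistent $P$ have $\nu_i$ nodes in layer $i$ and $e_i$ edges on link
$i$. Writing $(t)_e=t(t-1)\cdots(t-e+1)$, put
\[
\theta_i=\frac{(t_i)_{\nu_i}}{(N)_{\nu_i}}\cdot
\begin{cases}
1/(t_i)_{e_i}&\text{if layer $i$ is wide,}\\[2pt]
\prod_u(B)_{\deg u}\big/(t_{i-1})_{e_i}&\text{if layer $i$ is a junction,}
\end{cases}
\]
where $u$ ranges over the nodes of $P$ in layer $i$ and $\deg u$ counts the
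edges entering $u$. Let $P^{\leq i}$ be the part of $P$ in layers $0,\ldots,i$.
Given any history through layer $i-1$ in which $P^{\leq i-1}$ occurs,
$P^{\leq i}$ occurs with probability $\theta_i$. So $P$ occurs with probability
\[
R_j(P)=\prod_{i=1}^H\theta_i .
\]
We put $R_j(P)=0$ for inconsistent $P$.

\begin{lemma}\label{lem:poly}
If $a<b$ belong to $\{0,\kappa_1,\ldots,\kappa_s,H\}$, then
$\prod_{a<i\leq b}\theta_i$ is a polynomial in $j$ of degree at most
$\sum_{a<i\leq b}\nu_i$. It is divisible by $(j_\ell)_{\nu_i}$ whenever
$i\in(a,b]$ is junction $\ell$.
\end{lemma}
\begin{proof}
In a wide layer $e_i\leq\nu_i$, so $\theta_i$ is itself a polynomial. This
handles the first half of each stage. Consider the $2d+1$ links from
$\kappa_\ell$ to junction $\ell$, and put $t=Bj_\ell$. Each contributes a
denominator $(t)_{e_i}$, and one of them, say link $i_0$, has no edge. For
$i<i_0$ we cancel $(t)_{e_i}$ against $(t)_{\nu_i}$. For $i>i_0$ we cancel it
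against $(t)_{\nu_{i-1}}$, using $e_i\leq\nu_{i-1}$. These numerators come from
distinct wide layers after $\kappa_\ell$, and the numerator of the junction is
left intact.
\end{proof}

We can therefore evaluate $R_j(P)$ at every $j\in\bbR^s$. Extending linearly
from monomials gives a functional $R_j[\cdot]$ on polynomials of degree at most
$2d$. We have $R_j[1]=1$ and $R_j[V]=Bj_s$ for all real $j$, since these are
identities of degree less than $J$ that hold on $[J]^s$. From now on, a vector
$j$ with fewer than $s$ coordinates is padded with zeros.

Setting $j_\ell=0$ makes the paths disappear in stage $\ell$, in the following
sense.

\begin{lemma}\label{lem:late}
Let $1\leq\ell\leq s$ and $j\in[J]^{\ell-1}$. If $P$ has a node in layer
$\kappa_\ell$ or later, then $R_j(P)=0$.
\end{lemma}
\begin{proof}
We may assume that $P$ is consistent. If it has a node in a junction
$\ell'\geq\ell$, then its polynomial is divisible by $j_{\ell'}$ by
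Lemma~\ref{lem:poly}, and so vanishes.

Otherwise $\theta_i=1$ at all of these junctions, so every $\theta_i$ after
junction $\ell-1$ is a polynomial. The product of the earlier factors is finite
at $j$. Start at a layer $i\geq\kappa_\ell$ with $\nu_i\geq1$, and decrease $i$
as long as $e_i\geq1$. This preserves $\nu_i\geq1$ and takes at most $2d$
steps, so we stop after junction $\ell-1$. There $e_i=0$ and $t_i=0$, and hence
$\theta_i=0$.
\end{proof}

\subsection{Positivity}
The functionals with a zero count are not positive. But the process up to the
$\ell$th cut makes sense for $j_\ell=J/B$, which is very close to zero. This
will let us pay for the negative part using a small multiple of the next stage.

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
Put $\gamma=J/B$ and
\[
L=\sum_{\ell=0}^s\gamma^\ell\sum_{j\in[J]^\ell}R_j,\qquad \pE=L/L[1].
\]
We have $L[1]\geq1$. Only the terms with $\ell=s$ contribute to $L[V]$, so
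$\pE[V]\leq(\gamma J)^sBJ$, as claimed. It remains to show that $L[q^2]\geq0$.

Write $q=\sum_Pq_P\mathbf 1[P]$, where the patterns $P$ are monomials of degree
at most $d$. We may discard the inconsistent ones. For $1\leq\ell\leq s$, let
$\rho_\ell(P;j)=\prod_{i>\kappa_\ell}\theta_i$, and define
\begin{align*}
Z_\ell&=\sum_Pq_P\,\rho_\ell(P;j)\,\mathbf 1[P^{\leq\kappa_\ell}],\\
\Psi_\ell(j)&=\sum_{P,P'}q_Pq_{P'}\,\rho_\ell(P;j)\,\rho_\ell(P';j)\,
R_j\big(P^{\leq\kappa_\ell}\cup P'^{\,\leq\kappa_\ell}\big).
\end{align*}
Put $\Psi_0=0$. By Lemma~\ref{lem:poly}, $\Psi_\ell$ is a polynomial of degree
at most $4d$. We establish three facts about it.

First, suppose that $j_1,\ldots,j_{\ell-1}\in[J]$, that $Bj_\ell$ is an integer
in $[J,N]$, and that the later coordinates are arbitrary reals. The random
process is then well defined through layer $\kappa_\ell$, since the paths of
stage $\ell$ have not yet merged. The formulas for $\theta_i$ hold in this
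range, with nonzero denominators because $J\geq2d$. Thus $Z_\ell$ is a true
random variable, and $\Psi_\ell(j)=\bbE[Z_\ell^2]$. For $\ell\geq2$, its
expectation given the history through $\kappa_{\ell-1}$ is $Z_{\ell-1}$. By
Jensen's inequality,
\begin{equation}\label{eq:jensen}
0\leq\Psi_{\ell-1}(j)\leq\Psi_\ell(j).
\end{equation}
Likewise, for $j\in[J]^s$, $Z_s$ is a conditional expectation of $q$, so
\begin{equation}\label{eq:last}
R_j[q^2]\geq\Psi_s(j).
\end{equation}

Second, for $j\in[J]^{\ell-1}$ we claim that
\begin{equation}\label{eq:same}
R_j[q^2]=\Psi_\ell(j).
\end{equation}
Call $P$ {\em late} if it has a node in layer $\kappa_\ell$ or later. A pair
$P,P'$ in which neither is late contributes equally to both sides. Suppose that
$P$ is late. The pair contributes zero on the left by Lemma~\ref{lem:late}. If
$P$ has a node in layer $\kappa_\ell$, then $P^{\leq\kappa_\ell}$ is late, and
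the same lemma gives zero on the right. If not, then $\rho_\ell(P;j)$ is the
value of $R_j$ on the part of $P$ after the cut. That part is late, so we again
get zero.

Third, for $j\in[J]^{\ell-1}$ we claim that
\begin{equation}\label{eq:step}
\Psi_\ell(j)\geq\Psi_{\ell-1}(j)-\gamma\sum_{\tau\in[J]}\Psi_\ell(j,\tau).
\end{equation}
Let $W(\tau)=\Psi_\ell(j,\tau)-\Psi_{\ell-1}(j,\tau)$, and let $M$ be the sum
in (\ref{eq:step}). By (\ref{eq:jensen}), $0\leq W\leq M$ on $[J]$, and
$W(\gamma)\geq0$. We bound $W'$ in the manner of Nisan and Szegedy (1994). Let
$M'$ be the maximum of $|W|$ on the interval $[0,J]$. Markov's inequality for
polynomials states that on an interval of length $J$, the derivative of a
polynomial of degree at most $D$ is bounded by $2D^2/J$ times its maximum
absolute value. With $D=4d$, this gives $|W'|\leq M'/2$. Every point of $[0,J]$
is within distance $1$ of $[J]$, so $M'\leq M+M'/2$. Therefore $|W'|\leq M$,
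and $W(0)\geq W(\gamma)-\gamma M\geq-\gamma M$. This is (\ref{eq:step}).

Finally, put $T_\ell=\gamma^\ell\sum_{j\in[J]^\ell}\Psi_\ell(j)$. By
(\ref{eq:same}) and (\ref{eq:step}), the terms of $L[q^2]$ with
$j\in[J]^{\ell-1}$ sum to at least $T_{\ell-1}-T_\ell$, for $1\leq\ell\leq s$.
By (\ref{eq:last}), the terms with $j\in[J]^s$ sum to at least $T_s$. The total
is at least $T_0=0$.
\end{proof}

\section{From Sum-of-Squares to Every Semidefinite Logic}
We now make many copies of each variable. We will see that a small logic
behaves like a low-degree sum of squares on some choice of one copy of each.

\subsection{Selecting Among Copies}
Consider $m$ variables, each with $A\geq2$ possible values. Let $y=(y_{v,i})$
assign independent uniform values to $k$ copies of each variable $v$. A
{\em selection} $p\in[k]^m$ picks out the assignment $y_p=(y_{v,p_v})_v$. For a
partial assignment $\alpha$, let $|\alpha|$ be the number of variables it sets,
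and let $\chi_\alpha(z)$ indicate that $z$ agrees with it. We write
$\|\cdot\|$ for the Frobenius norm.

\begin{lemma}\label{lem:gram}
Let $w\geq1$ and $k\geq4A^2w^4$. Suppose that $Q(y)\succeq0$ and
$\|Q(y)\|\leq r$ for all $y$. Then there are a selection $p$ and a positive
semidefinite block matrix $(\Gamma_{\alpha\beta})$ such that
$\|\Gamma_{\alpha\beta}\|\leq rw^{-|\alpha|-|\beta|}$ and, for all $z$,
\[
\bbE[Q(y)\mid y_p=z]=
\sum_{\alpha,\beta}\chi_\alpha(z)\chi_\beta(z)\Gamma_{\alpha\beta}.
\]
\end{lemma}
\begin{proof}
We first show that for $F,G\succeq0$ and $\Delta=F-G$,
\begin{equation}\label{eq:roots}
\max\big\{\|G\Delta\|^2,\|\Delta^2\|^2\big\}\leq2\|F^2-G^2\|^2.
\end{equation}
Put $T=F+G$, so that $F^2-G^2=(T\Delta+\Delta T)/2$. Since
$\Tr(T\Delta T\Delta)=\|T^{1/2}\Delta T^{1/2}\|^2\geq0$, we have
$\|T\Delta\|^2\leq2\|F^2-G^2\|^2$. If $\xi$ is a unit eigenvector of $\Delta$
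with eigenvalue $\lambda$, then $T\succeq\pm\Delta$ gives
$\|T\Delta\xi\|\geq|\lambda|\,\xi^\top T\xi\geq\lambda^2$. Hence
$\|\Delta^2\|\leq\|T\Delta\|$. As $G\Delta=(T\Delta-\Delta^2)/2$, we obtain
(\ref{eq:roots}).

Next, consider a single variable, and let $\bar Q=\bbE[Q]$. Fix a copy $i$. For
each value $\sigma$, put
\[
Q_\sigma=\bbE[Q\mid y_i=\sigma],\qquad
D_\sigma=Q_\sigma^{1/2}-\bar Q^{1/2},\qquad
\delta_{i,\sigma}=\|Q_\sigma-\bar Q\|^2 .
\]
For the empty assignment, put $D_\emptyset=\bar Q^{1/2}$. Then
$Q_z=(\sum_\alpha\chi_\alpha(z)D_\alpha)^2$. The block matrix $\Xi^i$ with
blocks $w^{|\alpha|+|\beta|}D_\alpha D_\beta$ is positive semidefinite. By
(\ref{eq:roots}), $\|D_\emptyset D_\sigma\|^2\leq2\delta_{i,\sigma}$, and
\[
\|D_\sigma D_{\sigma'}\|^2=\Tr(D_\sigma^2D_{\sigma'}^2)
\leq\tfrac12\big(\|D_\sigma^2\|^2+\|D_{\sigma'}^2\|^2\big)
\leq\delta_{i,\sigma}+\delta_{i,\sigma'} .
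\]
Summing over the blocks,
\[
\|\Xi^i\|^2\leq\|\bar Q\|^2+(4w^2+2Aw^4)\sum_\sigma\delta_{i,\sigma}
\leq\|\bar Q\|^2+k\,\bbE_\sigma[\delta_{i,\sigma}].
\]
The functions $\bbE[Q\mid y_i]-\bar Q$ are projections of $Q-\bar Q$ onto
mutually orthogonal subspaces, so
$\sum_i\bbE_\sigma[\delta_{i,\sigma}]\leq\bbE\|Q\|^2-\|\bar Q\|^2$. Averaging
over $i$ gives $\bbE_i\|\Xi^i\|^2\leq\bbE\|Q\|^2$.

For $m$ variables, apply this step to the first variable, separately for each
setting of the copies of the others. For each $p_1$, the result is a positive
semidefinite matrix function of those remaining copies. Apply the step to that
function and the second variable, and so on. The step holds in every dimension.
The identity that recovers a conditional expectation from the blocks is linear,
so it survives the later conditional expectations. We end with matrices
$\Xi^p\succeq0$ such that $\bbE_p\|\Xi^p\|^2\leq r^2$ and
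\[
\bbE[Q\mid y_p=z]=\sum_{\alpha,\beta}\chi_\alpha(z)\chi_\beta(z)\,
w^{-|\alpha|-|\beta|}\,\Xi^p_{\alpha\beta}.
\]
Choose $p$ with $\|\Xi^p\|\leq r$, and put
$\Gamma_{\alpha\beta}=w^{-|\alpha|-|\beta|}\Xi^p_{\alpha\beta}$.
\end{proof}

\subsection{The Hard Horn Programs}
We turn the layered graph into a Horn program in the manner of Raz and McKenzie
(1999). Its proofs will correspond to selections.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the graph of the previous section with $B=\lfloor n^{1/80}\rfloor$. Since
$s\leq d\leq n^{1/1000}$ and $n$ is large, we have $J^4\leq B$, $H\leq B$, and
$n^c\leq B^{1/4}$. There are $m\leq B^3$ variables, each with $A=N+1\leq B^2$
values. Put $w=mA^2B\leq B^8$ and $k=4A^2w^4\leq4B^{36}$.

In the following rules, $v$ ranges over all nodes, $u$ over the layer after
$v$, and $i,i'$ over $[k]$. The atoms named $f$ are the premises.
\begin{align*}
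b_{v,i,u}&\leftarrow f_{v,i,u,i'}\wedge a_{u,i'},\\
a_{v,i}&\leftarrow\textstyle\bigwedge_u b_{v,i,u},\\
g&\leftarrow f_i\wedge a_{\mathrm{root},i}.
\end{align*}
For $v$ in layer $H$, the rule for $a_{v,i}$ has an empty body. The size is
$O(mNk^2)=O(B^{77})$, which is at most $n$, and the height is $2H+2\leq9sd$.

For a selection $p$, with $p_v=1$ in layer $H$, let $S_p$ consist of
$f_{p_{\mathrm{root}}}$ and all of the $f_{v,p_v,u,p_u}$. Chaining from $S_p$
derives every $a_{v,p_v}$, starting in layer $H$, and then derives $g$. Note
that $|S_p|\leq1+mN\leq B^6$.

Each $y$, with $y_{v,i}=0$ in layer $H$, gives a world $x(y)$. In it, $a_{v,i}$
holds iff $y_{v,i}=0$, and $b_{v,i,u}$ holds iff $y_{v,i}\neq u$. The premise
$f_{v,i,u,i'}$ fails iff $y_{v,i}=u$ and $y_{u,i'}=0$, and $f_i$ fails iff
$y_{\mathrm{root},i}=0$. The query is false. Every rule is satisfied, and the
failure indicators of the premises in $S_p$ are exactly the summands of
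$V(y_p)$.

Now let $K$ be a semidefinite logic of size $r\leq n^{cd}\leq B^{d/4}$. For
each $y$, choose $Q(y)\succeq0$ in $\mathcal A$ with $\pi(Q(y))=x(y)$. Any
affine combination of these matrices that is positive semidefinite gives a
point of $K$.

We normalize the matrices as in Kiefer and Wolfowitz (1960). Restrict them to
the span of their ranges, choose a matrix of largest determinant in their
convex hull, and apply a congruence that takes it to $I$. This does not change
which affine combinations are positive semidefinite. The derivative of
$\log\det((1-\lambda)I+\lambda Q(y))$ at $\lambda=0$ is at most zero, so
$\|Q(y)\|\leq\Tr Q(y)\leq r$. Let $p$ and $\Gamma$ be given by
Lemma~\ref{lem:gram}.

Take $\pE$ from Theorem~\ref{thm:pseudo}, and extend it by zero on monomials of
degree greater than $2d$. A monomial of degree at most $d$ and its complement
are their own squares, so its value lies in $[0,1]$. By Cauchy--Schwarz, every
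monomial then has a value in $[-1,1]$. Each indicator $\mathbf 1[z_v=\sigma]$
is a signed sum of at most $A$ monomials, so
$|\pE[\chi_\alpha\chi_\beta]|\leq A^{|\alpha|+|\beta|}$. Define
\[
X=\pE\big[\bbE[Q(y)\mid y_p=z]\big]
=\sum_{\alpha,\beta}\pE[\chi_\alpha\chi_\beta]\,\Gamma_{\alpha\beta}.
\]
Since $\pE[1]=1$, this is an affine combination of the $Q(y)$.

The part of the sum with $|\alpha|,|\beta|\leq d$ is positive semidefinite.
Indeed, its quadratic form at a vector $\xi$ is the inner product of the two
positive semidefinite matrices $(\pE[\chi_\alpha\chi_\beta])$ and
$(\xi^\top\Gamma_{\alpha\beta}\xi)$. To bound the rest, note that at most
$(mA)^t$ partial assignments set $t$ variables, so
$\sum_{|\alpha|=t}(A/w)^t\leq B^{-t}$. The remaining terms therefore have total
norm at most
\[
2r\Big(\sum_{t>d}B^{-t}\Big)\Big(\sum_{t\geq0}B^{-t}\Big)
\leq8rB^{-d-1}\leq\eta,\qquad\text{where }\eta=rB^{-d}.
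\]
Thus $(X+\eta I)/(1+\eta)$ is positive semidefinite. It is an affine
combination of the $Q(y)$, because $I$ is a convex combination of them. Let
$x\in K$ be the same combination of the worlds $x(y)$.

The query is false in every $x(y)$, so $x_g=0$. For $f\in S_p$, let $V_f$ be
the corresponding summand of $V$. Then
$1-x_f=(\pE[V_f]+\eta\mu_f)/(1+\eta)$ for some $\mu_f\in[0,1]$. This is
nonnegative, since $V_f=V_f^2$ and $V_f$ has degree at most $2$. Finally, using
$14\leq s\leq d$,
\begin{align*}
\sum_{f\in S_p}(1-x_f)&\leq N(J^2/B)^s+\eta|S_p|\\
&\leq B^{2-s/2}+B^{6-3d/4}\leq2B^{-1-s/4}\leq n^{-cs}.\qedhere
\end{align*}
\end{proof}

\section{Directions for Future Work}
The main question we leave open is whether a reasoner that is not a fixed
convex relaxation can do better. Given a Horn program and bounds $\epsilon_f$,
can a sound polynomial-time algorithm infer $\Pr[g]\geq1/2$ whenever some $S$
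that proves $g$ has $\sum_{f\in S}\epsilon_f\leq1/100$? It need not find $S$,
so the hardness of finding cheap proofs does not settle this. A more technical
question is whether Theorem~\ref{thm:lower} extends to $s>d$.
Theorem~\ref{thm:pseudo} has no such restriction, which arises only from the
additive error $\eta$ in the last proof.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, E.~W. 1966. Probability and the logic of conditionals. In {\em Aspects of
Inductive Logic}. North-Holland.

arXiv:2612.35578. 2026. Exponential lower bounds for linear and semidefinite
formulations and their approximations via bounded independence.

Balas, E. 1979. Disjunctive programming. {\em Annals of Discrete Mathematics} 5.

Fiorini, S.; Huynh, T.; and Weltge, S. 2021. Strengthening convex relaxations
of 0/1-sets using Boolean formulas. {\em Mathematical Programming} 190.

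G\"o\"os, M.; Hollender, A.; Jain, S.; Maystre, G.; Pires, W.; Robere, R.; and
Tao, R. 2022. Separations in proof complexity and TFNP. arXiv:2205.02168.

G\"o\"os, M.; Jain, R.; and Watson, T. 2018. Extension complexity of
independent set polytopes. {\em SIAM Journal on Computing} 47.

Grigoriev, D. 2001. Complexity of Positivstellensatz proofs for the knapsack.
{\em Computational Complexity} 10.

Halpern, J.~Y., and Pucella, R. 2007. Characterizing and reasoning about
probabilistic and non-probabilistic expectation. {\em Journal of the ACM} 54.

Juba, B. 2018. Polynomial-time probabilistic reasoning with partial
observations via implicit learning in probability logics. arXiv:1806.11204.

Kiefer, J., and Wolfowitz, J. 1960. The equivalence of two extremum problems.
{\em Canadian Journal of Mathematics} 12.Kothari, P.~K., and Lin, A.~D. 2026. Exponential lower bounds on semidefinite
programming relaxations for CSPs. arXiv:2612.02300.

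Kothari, P.~K.; Meka, R.; and Raghavendra, P. 2017. Approximating rectangles by
juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In
{\em Proc.\ STOC}.

Hrube\v{s}, P. 2012. On the nonnegative rank of distance matrices.
{\em Information Processing Letters} 112.

Lee, J.~R.; Raghavendra, P.; and Steurer, D. 2015. Lower bounds on the size of
semidefinite programming relaxations. In {\em Proc.\ STOC}. arXiv:1411.6317.

Lukasiewicz, T. 1998. Magic inference rules for probabilistic deduction under
taxonomic knowledge. In {\em Proc.\ UAI}. arXiv:1301.7397.

Nilsson, N.~J. 1986. Probabilistic logic. {\em Artificial Intelligence} 28.

Nisan, N., and Szegedy, M. 1994. On the degree of Boolean functions as real
polynomials. {\em Computational Complexity} 4.

OpenAI. 2026. Exponential PSD rank of positively shifted matching matrices.
Preprint, github.com/openai/math.

Raz, R., and McKenzie, P. 1999. Separation of the monotone NC hierarchy.
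{\em Combinatorica} 19.

Solko-Breslin, A.; Mudrakarta, P.~K.; Christodorescu, M.; Jha, S.; and
Dvijotham, K. 2026. Efficient and sound probabilistic verification for AI
agents. arXiv:2606.20510.

Valiant, L.~G. 2000. Robust logics. {\em Artificial Intelligence} 117.

\endgroup
\end{document}
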